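\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Universal approximation with nonnegative output weights\\ and affine-invariant cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small We prove that the Lorentz space $L_{p,1}(\R^n)$ has, up to sign, a largest proper closed affine-invariant cone. It consists of the functions with nonnegative integrals over planes of the possibly fractional dimension $n/p$. This leads to a Tauberian theorem for neural networks: one-hidden layer networks with nonnegative output weights and a decaying activation function are dense in $L_p(\R)$ if and only if its Riesz potential of order $1/p$ has a zero. In every dimension, we also characterize the continuous activation functions of polynomial growth for which such networks are dense in $L_p(\mu)$ under a moment condition on $\mu$. For GELU and similar functions, a single exponent $t^*\in(1,2)$ determines both the number of moments that is needed and the exact growth of the weights on bounded domains.\\
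\noindent{\em Key Words:} Neural networks, nonnegative weights, Tauberian theorems, invariant cones, Riesz potentials, Radon transform.\\
{\em MSC2020 Math Subject Classifications:} Primary: 41A30, 68T07; Secondary: 41A29, 44A12, 46E30.}
\end{abstract}

\section{Introduction and main results}

Universal approximation theorems describe what can be built by adding and subtracting neurons. We ask what remains when neurons may only be added. The answer is again a Tauberian theorem, with a Riesz potential in the place of the Fourier transform.

After the work of Cybenko \cite{cybenko} and Hornik \cite{hornik}, it was shown in \cite{llps} that a continuous activation function is universal on compact sets exactly when it is not a polynomial. Weighted versions on unbounded domains can be found in \cite{ns}. On the line, Wiener's theorem decides through the zeros of $\widehat f$ whether the translates of $f$ span $L_2(\R)$. Probst and Schneider \cite{ps} proved that no condition beyond $f\neq0$ is left once dilations are allowed, because $L_2(\R^n)$ has no non-trivial closed affine-invariant subspace. As they note, the analogue in $L_p(\R)$, $1<p<\infty$, follows from \cite{aleksandrov}.

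These results concern linear spans. Sign constraints on the weights arise in input convex networks \cite{amos} and in models of excitatory neurons \cite{wang}, and they turn the span into a cone. We call a network \emph{positive} if its output weights are nonnegative. All functions are real-valued, and for $s>0$ we write
\[
I_sf(x):=\int_{\R^n}f(y)\,|x-y|^{s-n}\,dy
\]
for the Riesz potential, without the normalizing constant.

\begin{thm}[{\bf Positive networks in $L_p(\R)$}]\label{thm:line}
Let $1<p<\infty$ and let $f\neq0$ be measurable with $|f(x)|\le C(1+x^2)^{-1}$. The networks
\[
\sum_{i=1}^N\lambda_if(\alpha_ix-\theta_i)\quad\text{with}\quad N\in\mathbb N,\ \lambda_i\geq0,\ \theta_i\in\R,\ \alpha_i\in\R\setminus\{0\}
\]
are dense in $L_p(\R)$ if and only if $I_{1/p}f$ has a zero.
\end{thm}

So it is not enough that $f$ changes sign, and the answer depends on $p$. For $f(x)=(2-x^2)e^{-x^2/2}$ the positive networks are dense in $L_4(\R)$ but not in $L_2(\R)$; see Remark \ref{rem:gelu}.

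Behind Theorem \ref{thm:line} lies a description of invariant cones in all dimensions. A \emph{cone} is a nonempty set that is stable under sums and nonnegative multiples. It is \emph{affine-invariant} if it is also stable under $f\mapsto f\circ A$ for all $Ax=Mx+v$ with $\det M\neq0$. The natural setting is the Lorentz space $L_{p,1}$, which satisfies $L_{p_0}\cap L_{p_1}\subseteq L_{p,1}\subseteq L_p$ for $p_0<p<p_1$. For $0<s<n$ put $m=\lceil s\rceil$ and define a measure $\tau_s$ on $\R^n$ by
\[
\int f\,d\tau_s:=\int_{\R^m}f(y_1,\dots,y_m,0,\dots,0)\,|y_m|^{s-m}\,dy .
\]
We call the numbers $\int f\circ A\,d\tau_s$ the \emph{integrals of $f$ over $s$-planes}; ``almost all'' refers to Lebesgue measure in $(M,v)$. For integer $s$ they are, up to positive factors, the usual integrals over $s$-dimensional affine subspaces.

\begin{thm}[{\bf Affine-invariant cones in $L_{p,1}(\R^n)$}]\label{thm:cones}
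Let $1<p<\infty$ and let $P$ be the set of all $f\in L_{p,1}(\R^n)$ whose integrals over almost all $\frac np$-planes are nonnegative. Then $P$ is a proper closed affine-invariant cone. Every closed affine-invariant cone $K\subseteq L_{p,1}(\R^n)$ satisfies
\[
K=L_{p,1}(\R^n)\qquad\text{or}\qquad K\subseteq P\qquad\text{or}\qquad K\subseteq-P .
\]
\end{thm}

For example, the positive combinations of the affine images of $f\in L_{2,1}(\R^2)$ are dense in $L_{2,1}(\R^2)$ exactly when the Radon transform of $f$ changes sign. In the Lebesgue scale we obtain a critical exponent.

\begin{cor}\label{cor:Lp}
For $f\in L_1(\R^n)\cap L_\infty(\R^n)$ let $s(f)$ be the infimum of those $s\in(0,n)$ for which $f$ or $-f$ has nonnegative integrals over almost all $s$-planes, and $s(f)=n$ if there is no such $s$. Let $1<p<\infty$. The positive combinations of the functions $f\circ A$ are dense in $L_p(\R^n)$ if $n/p<s(f)$, and they are not dense if $n/p>s(f)$.
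\end{cor}

We decide the endpoint $n/p=s(f)$ in $L_p$ only in the situation of Theorem \ref{thm:line}. Remark \ref{rem:decay} shows what can go wrong when $f\in L_2(\R)$ decays too slowly for its potential to converge.

For $n>1$ there are no nonzero shallow networks in $L_2(\R^n)$, cf.\ \cite{nuland}, and the usual activation functions grow at infinity. We therefore study the networks
\begin{equation}\label{eq:net}
\sum_{i=1}^N\lambda_i\,\sigma(w_i\cdot x-\theta_i),\qquad w_i\in\R^n,\ \theta_i\in\R,
\end{equation}
in $L_p(\mu)$ for a probability measure $\mu$. The potential is then replaced by the fractional derivative $|D|^t$, which has symbol $|\xi|^t$. A distribution $u$ \emph{changes sign} if neither $u\geq0$ nor $u\le0$.

\begin{thm}[{\bf Positive networks in $L_p(\mu)$}]\label{thm:mu}
Let $\sigma\in C(\R)$ satisfy $|\sigma(x)|\le C(1+|x|)^r$, and let $t>r\geq0$, $1\le p<\infty$ and $n\geq1$. The following are equivalent.
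\begin{enumerate}[(i)]
\item The positive networks \eqref{eq:net} are dense in $L_p(\mu)$ for every Borel probability measure $\mu$ on $\R^n$ with finite moments of all orders less than $pt$.
\item The distribution $|D|^t\sigma$ changes sign, and so does $\sigma^{(k)}$ for every even $k$ with $0\le k<t$.
\end{enumerate}
\end{thm}

This rules out convex functions such as $\relu(x)=\max\{0,x\}$, but not their common smooth substitutes. We call $\sigma\in C^2(\R)$ a \emph{rectifier with a dip} if $\sigma$ takes a negative value and
\[
\sigma(x)-\relu(x)\to0,\qquad\sigma''(x)=O(|x|^{-3})\qquad\text{as }|x|\to\infty .
\]
Examples are SiLU, $\sigma(x)=x/(1+e^{-x})$, and GELU \cite{gelu}, $\sigma(x)=x\Phi(x)$ with the standard normal distribution function $\Phi$. For such $\sigma$ we also determine the cost of positivity on bounded domains. We measure the size of a network \eqref{eq:net} by its \emph{path norm} $\sum_i|\lambda_i|(1+|w_i|+|\theta_i|)$, cf.\ \cite{lmw}. Let $B(\eps)$ be the infimum of all $B$ such that every network of path norm at most $1$, with arbitrary signs, is within $\eps$ of a positive network of path norm at most $B$, uniformly on the unit ball of $\R^n$.

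\begin{thm}[{\bf The cost of positivity}]\label{thm:cost}
Let $\sigma$ be a rectifier with a dip. There is a largest $t^*\in(1,2)$ with $|D|^{t^*}\sigma\le0$, and it has the following properties.
\begin{enumerate}[(i)]
\item Let $1\le p<\infty$. The positive networks are dense in $L_p(\mu)$ if $\mu$ has a finite moment of some order greater than $pt^*$. They are not dense if $\mu$ has a density comparable to $(1+|x|)^{-n-\kappa}$ with $p<\kappa<pt^*$.
\item There are $c,C,\eps_0>0$, depending only on $\sigma$, such that
\[
c\,\eps^{1-t^*}\le B(\eps)\le C\,\eps^{1-t^*}\qquad\text{for all }0<\eps<\eps_0\text{ and all }n .
\]
\end{enumerate}
\end{thm}

For GELU we prove $\frac32<t^*<\frac74$; numerically $t^*\approx1.746$. Hence positive GELU networks are dense in $L_2(\mu)$ whenever $\mu$ has a finite moment of order $\frac72$, but not when $\mu$ is Student's distribution with three degrees of freedom.

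We know of no earlier criterion of this kind, but there is related work in several fields. Networks with nonnegative weights and a non-decreasing activation function are shown not to be universal in \cite{wang}. In the other direction, Borodin and Konyagin \cite{bk} construct a function whose sums of translates are dense in $L_p(\R)$ for $2\le p<\infty$. Theorem \ref{thm:cones} resembles Vinberg's result \cite{vinberg} on maximal invariant cones in finite-dimensional representations of semisimple groups. For $n-1<s<n$ our $s$-plane integrals are those of Semyanistyi \cite{sem}. The approximation of subspaces by degenerating ellipsoids in Lemma \ref{lem:planes} comes from the theory of intersection bodies \cite{gw,gz}.

\section{Affine-invariant cones in $L_{p,1}(\R^n)$}

This section contains the proof of Theorem \ref{thm:cones}. We first show that a cone on which the potential of order $n/p$ takes both signs contains a line. Then we pass from potentials to planes. Throughout,
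\[
q:=\frac p{p-1},\qquad\gamma:=\frac np .
\]

We use the following standard facts \cite[Ch.~4]{bs}. The space $L_{p,1}(\R^n)$ is a Banach space with norm $\int_0^\infty f^*(u)u^{-1/q}du$, where $f^*$ is the decreasing rearrangement. Test functions are dense in it, and its dual is $L_{q,\infty}(\R^n)$. Since $|x|^{\gamma-n}\in L_{q,\infty}$, the integral $I_\gamma f(0)$ converges absolutely and is a bounded functional of $f$. The map $A\mapsto f\circ A$ is norm continuous, and $\|f\circ A\|=|\det M|^{-1/p}\|f\|$. We also use freely that a closed cone contains every Bochner integral of its elements against a nonnegative measure.

A \emph{similarity} is a map $x\mapsto aQx+v$ with $a>0$ and $Q\in O(n)$. Our first lemma is a variant of the subspace theorem of \cite{ps}. As there, the idea is to move the spectrum of $f$ by linear maps.

\begin{lem}\label{lem:span}
Let $X$ be $L_{p,1}(\R^n)$ or $L_1(\R^n,(1+|x|)^rdx)$ with $r\geq0$. Let $0\neq f\in X$ and let $g$ be a function in $X^*$ with $\int(f\circ A)\,g\,dx=0$ for all similarities $A$. Then $g$ is a polynomial. In particular, $g=0$ if $X=L_{p,1}(\R^n)$.
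\end{lem}
\begin{proof}
Let $U$ be the closed span of the functions $f\circ A$. Since $f$ is not a polynomial, there is a real Schwartz function $\psi$ with $\widehat\psi\in C_c^\infty(\R^n\setminus\{0\})$ and $(f*\psi)(0)\neq0$. Choose $\eta\in C_c^\infty(0,\infty)$ with integral $1$ and put
\[
f_1(x):=\int_0^\infty\int_{O(n)}(f*\psi)(aQx)\,dQ\;\eta(a)\,da .
\]
Then $f_1\in U$ and $f_1(0)\neq0$. The distribution $\widehat{f_1}$ is radial and supported in a compact annulus. In the variable $\log|\xi|$ it is a convolution with a test function, so it is smooth. Thus $f_1$ is a nonzero radial Schwartz function. As $g$ annihilates $U$, we have $g*f_1(a\,\cdot)=0$, that is, $\widehat{f_1}(\cdot/a)\,\widehat g=0$ for all $a>0$. Hence $\widehat g$ is supported at the origin.
\end{proof}

We need two facts about convolution on the line. The first is classical.

\begin{thm}[{\bf Wiener's division lemma}]\label{thm:wiener}
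Let $\phi,\psi\in L_1(\R)$ be real with $\widehat\phi(0)\neq0$. Then there is a real $\chi\in L_1(\R)$ with $\widehat\chi\,\widehat\phi=\widehat\psi$ in a neighbourhood of $0$.
\end{thm}
\begin{proof}
See \cite[Ch.~1]{reiter}. The real part of a complex solution is again a solution.
\end{proof}

The second is due to Ruzsa and Sz\'ekely \cite{rs}. We include a short proof.

\begin{lem}\label{lem:positive}
Let $\chi\in L_1(\R)$ with $\int\chi>0$. Then there is a nonzero $w\in L_1(\R)$ with $w\geq0$ and $\chi*w\geq0$.
\end{lem}
\begin{proof}
We may assume $\int\chi=1$. Let $k(u)=\frac\eps2e^{-\eps|u|}$, so that $k*k=\frac12(1+\eps|u|)k\geq\frac12k$. For small $\eps$ the function $b:=|\chi*k-k|$ satisfies $\|b\|_1<\frac12$. Then
\[
v:=k+k*(2b)+k*(2b)*(2b)+\cdots
\]
converges in $L_1(\R)$, and $b*v\le\frac12v\le k*v$. For $w:=k*v$ we get $\chi*w\geq k*v-b*v\geq0$.
\end{proof}

\begin{thm}\label{thm:sim}
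Let $K\subseteq L_{p,1}(\R^n)$ be a closed cone that is invariant under similarities. If there are $f_+,f_-\in K$ with $I_\gamma f_+(0)>0>I_\gamma f_-(0)$, then $K=L_{p,1}(\R^n)$.
\end{thm}
\begin{proof}
After averaging over $O(n)$ we may assume that $f_\pm$ are radial. To a radial function $f$ we attach its \emph{profile} $\phi(u):=e^{\gamma u}f(e^ue_1)$, $u\in\R$. Polar coordinates give $\int\phi=c\,I_\gamma f(0)$ with $c>0$, and the same for $|\phi|$ and $|f|$. So $f\mapsto\phi$ is a bounded injection from the radial functions in $L_{p,1}$ into $L_1(\R)$, and the profiles of $f_\pm$ satisfy $\int\phi_+>0>\int\phi_-$.

The dilation $f\mapsto e^{-\gamma v}f(e^{-v}\,\cdot)$ is an isometry of $L_{p,1}$ and translates the profile by $v$. Therefore $\phi_\pm*w$ is the profile of an element of $K$ whenever $0\le w\in L_1(\R)$.

By Theorem \ref{thm:wiener} there is a real $\chi\in L_1(\R)$ with $\widehat\chi\,\widehat{\phi_-}=-\widehat{\phi_+}$ on some interval $(-\delta,\delta)$. In particular $\int\chi>0$. Take $w$ from Lemma \ref{lem:positive}. Convolving it with a Fej\'er kernel, we can arrange in addition that $\widehat w$ is supported in $(-\delta,\delta)$. Then
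\[
\phi_-*(\chi*w)=-\phi_+*w .
\]
Here $w$ and $\chi*w$ are nonnegative, and $\phi_+*w$ has positive integral. Thus $K\cap(-K)$ is a nonzero closed subspace that is invariant under similarities. By Lemma \ref{lem:span} and the Hahn--Banach theorem it is the whole space.
\end{proof}

The remaining affine maps turn potentials into integrals over planes.

\begin{lem}\label{lem:planes}
Let $f\in L_{p,1}(\R^n)$. Then $\int f\circ A\,d\tau_\gamma$ converges absolutely for almost all $A$, and the following are equivalent.
\begin{enumerate}[(i)]
\item $\int f\circ A\,d\tau_\gamma\geq0$ for almost all invertible affine maps $A$.
\item $I_\gamma(f\circ A)(0)\geq0$ for all invertible affine maps $A$.
\end{enumerate}
\end{lem}
\begin{proof}
Call a measure $\tau$ \emph{homogeneous} if in polar coordinates $y=a\omega$ it equals $a^{\gamma-1}da\,d\varsigma(\omega)$ with a nonzero finite positive measure $\varsigma$ on the sphere. Examples are $\tau_\gamma$ and $|Ly|^{\gamma-n}dy$ for an invertible matrix $L$. The average of a homogeneous measure over $O(n)$ is $c|y|^{\gamma-n}dy$ with $c>0$. For a Borel representative of $f$ this gives
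\begin{equation}\label{eq:average}
\int_{O(n)}\int f(A(Qy))\,d\tau(y)\,dQ=c\,I_\gamma(f\circ A)(0),
\end{equation}
and likewise for $|f|$. The measure $dA=dM\,dv$ is invariant under $A\mapsto A\circ Q$. Hence $A\mapsto\int|f\circ A|\,d\tau$ is locally integrable on the affine group, and the choice of the representative affects only a null set of $A$. If (i) holds, then \eqref{eq:average} yields (ii) for almost all $A$, and by continuity for all $A$.

Now assume (ii). Let $\eta\geq0$ be a test function on the affine group. For homogeneous $\tau$ put
\[
\Lambda(\tau):=\int\eta(A)\int f\circ A\,d\tau\,dA=\int\Omega\,d\varsigma,\qquad
\Omega(\omega):=\int\eta(A)\int_0^\infty f(A(a\omega))\,a^{\gamma-1}da\,dA .
\]
The function $F(A)=\int_0^\infty f(A(ae_1))a^{\gamma-1}da$ is locally integrable, as we saw above with $\varsigma=\delta_{e_1}$. Since $\Omega(Qe_1)=\int\eta(A\circ Q^{-1})F(A)\,dA$, the function $\Omega$ is continuous. Vague convergence of homogeneous measures implies weak convergence of their spherical parts, so $\Lambda$ is vaguely continuous. By (ii) and a linear substitution, $\Lambda(|Ly|^{\gamma-n}dy)\geq0$ for every invertible $L$. We have to deduce $\Lambda(\tau_\gamma)\geq0$.

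Let $m=\lceil\gamma\rceil$ and write $y=(y',y_m,z)$ with $z\in\R^{n-m}$. Suppose first that $\gamma<m$ and consider the densities
\[
\eps^{m-n}\big(\delta^2|y'|^2+y_m^2+\eps^{-2}|z|^2\big)^{(\gamma-n)/2}.
\]
As $\delta\searrow0$ they increase to a locally integrable limit, because $n-\gamma<n-m+1$. If $m=n$, this limit is the density of $\tau_\gamma$. If $m<n$, its integral over $z$ equals $c|y_m|^{\gamma-m}$, where $c<\infty$ because $n-\gamma>n-m$. Substituting $z=\eps z'$ and using dominated convergence, we see that it tends vaguely to $c\tau_\gamma$ as $\eps\to0$.

Suppose next that $\gamma=m$. Then $m<n$. With $\bar y=(y',y_m)$ and any fixed $R>0$ we have
\[
\int_{|z|<R}\big(\eps^2|\bar y|^2+|z|^2\big)^{(m-n)/2}dz=c\log\frac1\eps+O\big(1+\big|\log|\bar y|\big|\big)
\]
for bounded $\bar y$ and $\eps<1$, with $c>0$ independent of $R$. The integrand is uniformly bounded for $|z|\geq R$. After division by $\log\frac1\eps$, these densities therefore tend vaguely to $c\tau_m$.

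In both cases $\Lambda(\tau_\gamma)\geq0$. Since $\eta$ was arbitrary, (i) follows.
\end{proof}

\begin{proof}{\em (of Theorem \ref{thm:cones})}:
By Lemma \ref{lem:planes}, $P$ is the set of all $f$ with $I_\gamma(f\circ A)(0)\geq0$ for every $A$. This is a closed affine-invariant cone, and it contains no nonzero function $f\le0$. Let $K\neq L_{p,1}(\R^n)$ be any closed affine-invariant cone. By Theorem \ref{thm:sim} we may assume, replacing $K$ by $-K$ if necessary, that $I_\gamma f(0)\geq0$ for all $f\in K$. Applying this to $f\circ A$ gives $K\subseteq P$.
\end{proof}

\begin{proof}{\em (of Corollary \ref{cor:Lp})}:
If $n/p<s(f)$, then $f\notin P\cup(-P)$. By Theorem \ref{thm:cones} the positive combinations are dense in $L_{p,1}$, and hence in $L_p$.

If $n/p>s(f)$, then, up to a change of sign, $f$ has nonnegative integrals over almost all $s$-planes for some $s<n/p$. Lemma \ref{lem:planes}, with the exponent $n/s$ in place of $p$, shows that $I_s(f\circ A)\geq0$ everywhere, for all $A$. Let $\rho\geq0$ be a nonzero test function. Then $g:=I_s\rho$ is a nonzero element of $L_q$, because $(n-s)q>n$. Since $\int(f\circ A)\,g=\int\rho\,I_s(f\circ A)\geq0$, all positive combinations lie in a closed half-space of $L_p$.
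\end{proof}

\section{Application to neural networks}

For $n=1$, the previous section leaves open the case in which the potential touches zero without changing sign. Part (iv) of the next lemma handles this case. It shows that a positive mixture of neurons with positive integral can be a function with negative integral.

\begin{lem}\label{lem:potential}
Let $f$ be as in Theorem \ref{thm:line}.
\begin{enumerate}[(i)]
\item $I_sf(x)$ is continuous in $(s,x)\in(0,1]\times\R$, and $|x|^{1-s}I_sf(x)\to\int f$ as $|x|\to\infty$, uniformly for $s$ in compact subsets of $(0,1]$.
\item If $0<s<1$ and $I_sf\geq0$, then $\int f>0$.
\item If $0<s\le1$ and $I_sf>0$ everywhere, then $I_{s'}f>0$ everywhere for some $s'\in(0,s)$.
\item Let $0<s<1$ and $I_sf(x_0)=0$, and put $f_0(x):=f(x_0+x)+f(x_0-x)$. Then
\begin{equation}\label{eq:h}
h(x):=\int_0^1f_0(ax)\,a^{s-1}da=-\int_1^\infty f_0(ax)\,a^{s-1}da\qquad(x\neq0).
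\end{equation}
The function $h$ is even and bounded, it inherits from $f$ any bound $O(|x|^{-k})$ with $k\geq2$, and $\int h=-\frac2{1-s}\int f$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Continuity holds because $f$ is bounded and integrable. The region $|y-x|\le|x|/2$ contributes $O(1/(s|x|))$ to $|x|^{1-s}I_sf(x)$. Outside this region the factor $(|x|/|x-y|)^{1-s}$ is at most $2$, and for fixed $y$ it tends to $1$ uniformly in $s$.

(ii) By (i) we have $\int f\geq0$. Suppose that $\int f=0$. The function $G:=I_s(e^{-x^2})$ is bounded and Lipschitz, so
\[
\int I_sf(x)\,e^{-x^2/R^2}dx=R^s\int f(y)\big(G(y/R)-G(0)\big)\,dy=O(R^{s-1}\log R)\qquad(R\to\infty).
\]
By monotone convergence $I_sf=0$. Its Fourier transform is a positive multiple of $|\xi|^{-s}\widehat f(\xi)$, which contradicts $f\neq0$.

(iii) We have $\int f>0$, by (ii) or because $I_1f=\int f$. By (i) there is a compact interval outside of which $I_{s'}f>0$ for all $s'\in[s/2,s]$. On this interval we use continuity.

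(iv) For $x\neq0$ we have $\int_0^\infty f_0(ax)a^{s-1}da=|x|^{-s}I_sf(x_0)=0$, which is \eqref{eq:h}. The first expression shows that $h$ is bounded. The second gives the decay and $\int h=-\int f_0\cdot\int_1^\infty a^{s-2}da$.
\end{proof}

\begin{proof}{\em (of Theorem \ref{thm:line})}:
Let $\gamma=1/p$ and let $K$ be the closure of the positive networks in $L_p(\R)$. For $n=1$ the integrals of $f$ over $s$-planes are positive multiples of the values of $I_sf$.

If $I_\gamma f$ has no zero, we may assume that it is positive. Then $s(f)<\gamma$ by Lemma \ref{lem:potential}(iii), and $K\neq L_p(\R)$ by Corollary \ref{cor:Lp}. If $I_\gamma f$ takes both signs, then $K=L_p(\R)$ by Theorem \ref{thm:cones}.

It remains to consider, up to sign, the case $I_\gamma f\geq0$ with $I_\gamma f(x_0)=0$. Then $\int f>0$. Let $h$ be given by \eqref{eq:h} with $s=\gamma$, so that $\int h<0$. We claim that $h\in K$. For $0<\eps<1-\gamma$ the function
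\[
h_\eps(x):=\int_0^1f_0(ax)\,a^{\gamma-1+\eps}da
\]
belongs to $K$, because $\|f_0(a\,\cdot)\|_p=a^{-\gamma}\|f_0\|_p$ makes the integral converge in $L_p$. Since $a^\gamma h(ax)=\int_0^af_0(bx)b^{\gamma-1}db$, integration by parts yields
\[
|h(x)-h_\eps(x)|=\eps\,\Big|\int_0^1h(ax)\,a^{\gamma-1+\eps}da\Big|\le C\eps\min\{1,|x|^{-\gamma-\eps}\}
\]
with $C$ independent of $\eps$. Hence $\|h-h_\eps\|_p^p=O(\eps^{p-1})$, which proves the claim.

Let $\rho\geq0$ be a test function and $u\in\{f,h\}$. The convolutions $\rho*Ru(R\,\cdot)$ lie in $K$ and tend to $(\int u)\rho$ in $L_p$ as $R\to\infty$. So $K$ contains $\rho$ and $-\rho$, and therefore $K=L_p(\R)$.
\end{proof}

We turn to activation functions of polynomial growth, and recall some facts about homogeneous distributions \cite{gs}. For $\rho\in C_c^\infty(\R^n)$ and $t>0$, the function $|D|^t\rho$ with Fourier transform $|\xi|^t\widehat\rho(\xi)$ is $O((1+|x|)^{-n-t})$, locally uniformly in $t$. For $\sigma$ as in Theorem \ref{thm:mu} and $t>r$ we can thus define
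\[
\langle|D|^t\sigma,\rho\rangle:=\int\sigma\,|D|^t\rho,\qquad\rho\in C_c^\infty(\R),
\]
and this number depends continuously on $t$. For non-integer $t>0$ one has the finite part formula
\begin{equation}\label{eq:finitepart}
\int_\R\Big(\rho(x+y)-\sum_{0\le k<t}\frac{\rho^{(k)}(x)}{k!}y^k\Big)\frac{dy}{|y|^{1+t}}=c(t)\,|D|^t\rho(x),\qquad c(t)=2\Gamma(-t)\cos\frac{\pi t}2\neq0 .
\end{equation}

\begin{proof}{\em (of Theorem \ref{thm:mu})}:
Suppose that (ii) fails. Then $|D|^\beta\sigma$ does not change sign for $\beta=t$ or for some even integer $\beta\in[0,t)$, where $|D|^\beta$ is $\pm$ the ordinary derivative. Let $\nu:=|D|^\beta\rho$ with $0\le\rho\in C_c^\infty(\R^n)$, $\rho\neq0$. In both cases $\nu\neq0$ and $\nu=O((1+|x|)^{-n-t})$. For $w\neq0$ let $\widetilde\rho\geq0$ be the density of the image of $\rho\,dx$ under $x\mapsto w\cdot x-\theta$. Fourier transforms show that the image of $\nu\,dx$ has density $|w|^\beta|D|^\beta\widetilde\rho$. Hence
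\begin{equation}\label{eq:test}
\int\sigma(w\cdot x-\theta)\,\nu(x)\,dx=|w|^\beta\langle|D|^\beta\sigma,\widetilde\rho\,\rangle .
\end{equation}
These numbers all have the same sign, and by continuity this extends to $w=0$. Now let $\mu$ have a finite moment of order $pr$ and a density
\begin{equation}\label{eq:density}
m(x)\geq c\,(1+|x|)^{-n-pt}\log^p(2+|x|).
\end{equation}
Then $\nu/m$ is bounded if $p=1$, and for $p>1$
\[
\int|\nu/m|^q\,d\mu\le C\int(1+|x|)^{-n}\log^{-q}(2+|x|)\,dx<\infty .
\]
So the positive networks lie in a closed half-space of $L_p(\mu)$. The probability measure with equality in \eqref{eq:density} shows that (i) fails.

Conversely, suppose that (i) fails for some $\mu$. By the Hahn--Banach theorem there is a nonzero $g\in L_q(\mu)$ such that every neuron has nonnegative integral against $g\,d\mu$. By H\"older's inequality this signed measure has finite absolute moments of all orders less than $t$. Its Fourier transform is nonzero, so it has a nonzero image $\nu$ under some linear form. Then
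\[
\int\sigma(ax+b)\,d\nu(x)\geq0\qquad\text{for all }a,b\in\R .
\]
For $0\le\rho\in C_c^\infty(\R)$ put
\[
\sigma_\rho(y):=\int\sigma(y+b)\rho(b)\,db,\qquad H_\rho(a):=\int\sigma_\rho(ax)\,d\nu(x)\geq0 .
\]
The function $\sigma_\rho$ is smooth and $O((1+|y|)^r)$, and $H_\rho$ is continuous. Let $m_k:=\int x^kd\nu$ for integers $0\le k<t$.

Assume first that some $m_k$ is nonzero, and take $k$ minimal. In $H_\rho$ we may subtract from $\sigma_\rho$ its Taylor polynomial of degree $k-1$ at $0$. The remainder is $O(|y|^k+|y|^{\max\{k,r\}})$, so dominated convergence gives
\[
\lim_{a\to0}a^{-k}H_\rho(a)=\frac{m_k}{k!}\langle\sigma^{(k)},\rho\rangle .
\]
If $k$ is even, then $m_k\sigma^{(k)}\geq0$. If $k$ is odd, the two signs of $a$ give $\sigma^{(k)}=0$, so $\sigma^{(k-1)}$ is constant. In either case (ii) fails.

Assume now that all $m_k$ vanish. Let $\beta\in(r,t)$ be non-integer and let $T$ be the Taylor polynomial of $\sigma_\rho$ at $0$ of degree $\lfloor\beta\rfloor$. Then $H_\rho(a)=\int(\sigma_\rho-T)(ax)\,d\nu(x)$. With $M_\beta:=\int|x|^\beta d\nu$, the substitution $y=ax$ and \eqref{eq:finitepart} give
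\begin{equation}\label{eq:mellin}
0\le\int_\R H_\rho(a)\frac{da}{|a|^{1+\beta}}=M_\beta\int_\R(\sigma_\rho-T)(y)\frac{dy}{|y|^{1+\beta}}=M_\beta\,c(\beta)\,\langle|D|^\beta\sigma,\rho\rangle .
\end{equation}
To justify Fubini's theorem, write $(\sigma_\rho-T)(y)$ as the integral of $\sigma(x)$ against the Taylor remainder of $y\mapsto\rho(x-y)$. Even with absolute values inside, this integral is $O(|y|^{\lfloor\beta\rfloor+1})$ near $0$ and $O(|y|^{\max\{r,\lfloor\beta\rfloor\}})$ at infinity.

If $M_\beta\neq0$, then \eqref{eq:mellin} shows that $|D|^\beta\sigma$ does not change sign. If $M_\beta=0$, it shows that $H_\rho=0$ for all $\rho$, so $\nu$ annihilates all functions $\sigma(ax+b)$. Lemma \ref{lem:span}, applied to a nonzero mollification of $\nu$ and to $g=\sigma$, implies that $\sigma$ is a polynomial. Its degree is at most $r$, so $\sigma_\rho=T$ and $|D|^\beta\sigma=0$ by \eqref{eq:finitepart}. Thus $|D|^\beta\sigma$ never changes sign. Letting $\beta\nearrow t$ along a sequence with a fixed sign, we conclude that $|D|^t\sigma$ does not change sign. Again (ii) fails.
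\end{proof}

\begin{proof}{\em (of Theorem \ref{thm:cost})}:
Let $f:=\sigma''$. Then $\int f=1$. Moreover $f$ takes a negative value, because a convex function that tends to $0$ at $-\infty$ is nonnegative. For $0<s<1$ we have $|D|^{2-s}\rho=-c_s(I_s\rho)''$ with $c_s>0$. Two integrations by parts, with boundary terms $O(|x|^{s-1})$, give
\begin{equation}\label{eq:parts}
|D|^{2-s}\sigma=-c_sI_sf,\qquad\int|x|\;|D|^{2-s}\rho\,dx=-2c_sI_s\rho(0).
\end{equation}
The set $\{s\in(0,1):I_sf\geq0\}$ is relatively closed, and it is nonempty by Lemma \ref{lem:potential}(iii) with $s=1$. It is bounded away from $0$, since $sI_sf(x)\to2f(x)$ as $s\to0$. From now on $s$ denotes its least element. Then $t^*=2-s$, and $I_sf$ has a zero $x_0$ by Lemma \ref{lem:potential}(iii).

For $t^*<t<2$ the function $I_{2-t}f$ takes a negative value and is positive near infinity. As $\sigma$ changes sign too, Theorem \ref{thm:mu} gives the first claim in (i). The densities in the second claim satisfy \eqref{eq:density} with $t=t^*$, so that claim was shown in the previous proof.

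We next prove the upper bound in (ii). Constants depend only on $\sigma$. Let $\K(B)$ be the closure in $C[-2,2]$ of the positive networks in one variable with path norm at most $B$. The set $\K(C)$ contains the constants $\pm1$ and the functions
\[
\relu(\pm x-b)=\lim_{a\to\infty}a^{-1}\sigma\big(a(\pm x-b)\big),\qquad|b|\le2,
\]
in particular $2\pm x$. By Taylor's formula, every convex $u\in C^2[-2,2]$ lies in $\K(C\|u\|_{C^2})$. Some neuron has a strictly negative second derivative on $[-2,2]$, and subtracting a multiple of it makes any $C^2$ function convex. Therefore
\begin{equation}\label{eq:C2}
u\in\K(C\|u\|_{C^2})\qquad\text{for all }u\in C^2[-2,2].
\end{equation}

Let $h$ be given by \eqref{eq:h}. It is continuous and $O(|x|^{-3})$, with $\int h=-2/(1-s)$. Hence $V:=\frac12|\cdot|*h$ satisfies $V''=h$ and $V(x)=-|x|/(1-s)+O(1)$. For $R\geq1$ put
\[
v_R(x):=R^{-1}V(Rx),\qquad u_R(x):=R^{1-s}\int_1^R\big(\sigma(x_0+ax)+\sigma(x_0-ax)\big)\,a^{s-3}da .
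\]
Since $\int_1^\infty a^{s-2}da<\infty$, we have $u_R\in\K(CR^{1-s})$. By the definition of $h$,
\[
u_R''(x)=R^{1-s}\int_1^Rf_0(ax)\,a^{s-1}da=Rh(Rx)-R^{1-s}h(x).
\]
So the even function $v_R-u_R$ has second derivative $R^{1-s}h$, and its value at $0$ is $O(R^{1-s})$. With \eqref{eq:C2} we obtain
\begin{equation}\label{eq:kink}
v_R\in\K(CR^{1-s}),\qquad\big|(1-s)v_R(x)+|x|\big|\le C/R .
\end{equation}

Consider a neuron with a negative sign, $u(y)=-\sigma(ay-\theta)$ with $a\geq0$. On $[-1,1]$ we have
\[
u(y)=\ell(y)+\frac12\int_{-1}^1u''(b)\,|y-b|\,db,
\]
where $\int|u''|\le Ca$ and $\ell$ is affine with coefficients $O(1+a+|\theta|)$. Wherever $u''(b)<0$, replace $-|y-b|$ by $(1-s)v_R(y-b)$. A shift by $|b|\le1$ at most doubles a path norm. By \eqref{eq:kink}, $u$ is therefore within $C(1+a)/R$ of a positive network of path norm at most $C(1+a+|\theta|)R^{1-s}$, uniformly on $[-1,1]$. We apply this to every term of \eqref{eq:net} with $\lambda_i<0$, writing $w_i=a\omega$ with $|\omega|=1$ and $y=\omega\cdot x$. Taking $R=C/\eps$ gives $B(\eps)\le C\eps^{s-1}=C\eps^{1-t^*}$.

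For the lower bound let $B>B(\eps)$. The networks $-(\sigma(ax_1)+\sigma(-ax_1))/(4a)$ with $a\geq1$ have path norm at most $1$ and converge uniformly to $-|x_1|/4$. Restricting to the first coordinate axis, we find a positive network $u$ in one variable such that $E(x):=u(x)+|x|/4$ satisfies
\[
|E(x)|\le2\eps\quad(|x|\le1),\qquad|E(x)|\le C(1+B)|x|\quad(|x|\geq1).
\]
Fix a nonzero test function $\rho\geq0$ and let $\nu=|D|^{t^*}\rho$. By \eqref{eq:test} we have $\int u(\delta x)\nu(x)\,dx\le0$ for all $\delta>0$, and by \eqref{eq:parts} the number $c_1:=-\frac14\int|x|\nu(x)\,dx$ is positive. Since $\nu=O((1+|x|)^{-1-t^*})$, we get for $0<\delta\le1$
\[
c_1\delta\le-\int E(\delta x)\,\nu(x)\,dx\le C_1\eps+C_1(1+B)\,\delta^{t^*}.
\]
The choice $\delta=2C_1\eps/c_1$ gives $1+B\geq c\,\eps^{1-t^*}$ for small $\eps$. As $t^*>1$, this completes the proof.
\end{proof}

\begin{rem}\label{rem:gelu}
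For GELU, $f=\sigma''=(2-x^2)\varphi=\varphi-\varphi''$, where $\varphi$ is the standard normal density. Put $b=s/2$, $z=2x^2$ and $(b)_k=b(b+1)\cdots(b+k-1)$. Expanding $\varphi(x+y)=\varphi(x)e^{-xy}e^{-y^2/2}$ gives $I_s\varphi(x)=2^b\Gamma(b)\varphi(x)\sum_{k\geq0}(b)_kz^k/(2k)!$. Differentiating twice, we find
\[
I_sf(x)=2^b\Gamma(b)\varphi(x)\,Q_b(z),\qquad Q_b(z)=2(1-b)+\sum_{k\geq1}(b)_{k-1}\big(k-2(1-b)^2\big)\frac{z^k}{(2k)!}.
\]
All coefficients with $k\geq2$ are positive. For $s=\frac12$ this yields $Q_{1/4}(z)\geq\frac32-\frac1{16}z+\frac7{768}z^2>0$, so $I_{1/2}f>0$ everywhere. For $s=\frac14$ and $z=10$, the terms with $k\le5$ add up to less than $-0.1$. The term with $k=6$ is less than $0.036$, and each later term is less than half of the preceding one. So $I_{1/4}f$ changes sign. This proves $\frac32<t^*<\frac74$, as well as the example after Theorem \ref{thm:line}.
\end{rem}

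\begin{rem}\label{rem:decay}
If the potential diverges, even unbounded oscillation does not imply density. Let $0<\eps\le\frac14$, $\beta=\frac12+\eps$ and $\ell(u)=u^{-\beta}\cos(\log u)$. Put $f(x)=|x|^{-1/2}\ell(\log|x|)$ for $|x|\geq e$ and $f(x)=0$ otherwise. Then $f\in L_2(\R)$, and $\int_{|y|<R}f(y)|y|^{-1/2}dy$ is unbounded above and below as $R\to\infty$. Nevertheless, for small $\eps$ all positive networks lie in the half-space $\{g:\int fg\geq0\}$.

By symmetry it suffices to show that $J:=a^{-1/2}\int f(x)f((x-b)/a)\,dx$ is positive for $a\geq1$ and $b\in\R$. Let $L=1+\log(a+|b|)$ and $u=\log|x|$; the implied constants below are absolute. Where the integrand is nonzero, $\max\{|x|,|x-b|\}\geq e^{L-1}/3$. For $u\le L+1$ we have $|f(x)|\le CL^{-\beta}e^{L/4}|x|^{-3/4}$, so after rescaling by $e^L$ this region contributes $O(L^{-\beta})$ to $J$. For $u\geq L+1$ we have $u-L\le\log(|x-b|/a)\le u+1$. Hence the region $L+1\le u\le2L$ contributes $O\big(\int_L^{2L}u^{-\beta}(u-L)^{-\beta}du\big)=O(L^{-2\eps})$. For $u\geq2L$ the integrand, including the factor $a^{-1/2}$, equals $|x|^{-1}\big(\ell(u)^2+O(Lu^{-2\beta-1})\big)$. Altogether
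\[
J=\int_{2L}^\infty\frac{1+\cos(2\log u)}{u^{1+2\eps}}\,du+O(L^{-2\eps})\geq L^{-2\eps}\Big(\frac1{4\eps}-C\Big),
\]
which is positive for small $\eps$.
\end{rem}

\end{document}
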